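# Exact Planning Is Uncomputable for Every Spectral Risk Measure Except the Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planning in a finite, fully observed, discounted Markov decision process (MDP) whose return is evaluated by a spectral risk measure. This family is widely used in risk-averse reinforcement learning, and it contains the conditional value-at-risk, the mean–Gini criterion and Wang's transform. We prove that an algorithm returning an optimal first action exists if and only if the risk measure is the expectation. No smoothness, rationality or computability is assumed of the spectrum. The negative result extends to rank-dependent utilities whose distortion function is concave and not affine on some interval. The proof builds an MDP in which any amount of risk aversion forces all surviving trajectories to take the same action. Their common choices then run a two-counter machine.

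## 1 Introduction

Many applications of reinforcement learning (RL) require attention to bad outcomes as well as to average performance. For example, a controller may be judged by the mean of its worst few percent of returns, which is the conditional value-at-risk (CVaR). For the expected return, an optimal policy of a known finite MDP can be found by linear programming [1]. In this paper, we ask which other ways of weighting the outcomes admit an exact planning algorithm, however slow.

Concretely, let $G$ be the discounted return and $F_G^{-1}$ its quantile function. A *spectral risk measure* [2] is an objective

$$\rho(G)=\int_0^1\varphi(u)F_G^{-1}(u)\,du, \tag{1}$$

where the spectrum $\varphi\ge0$ is nonincreasing and integrates to one. We show that exact planning is possible when $\varphi$ is constant and impossible for every other spectrum.

The main difficulty is that $\varphi$ is arbitrary. Because of discounting, a long computation inside an MDP takes place at ever smaller scales, and $\varphi$ may have a different shape at each scale. A finite MDP contains only finitely much information about $\varphi$, so we cannot tune its rewards to obtain exact cancellations. We instead arrange that every step of the computation is decided with a fixed relative margin. The optimal policy itself steers the computation toward quantile levels where this margin persists.

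**Related Work.** Exact formulations with a continuous auxiliary state are known for CVaR [3] and for general spectral risk measures [4]. They lead to approximation methods. Another approach decomposes CVaR over risk levels [5], although this can return suboptimal policies [6]. Distorted objectives are also used in distributional RL [7].

Hardness has been studied for individual criteria. Mean–variance optimization over a finite horizon is NP-hard [8]. The variance-penalized shortest path problem with nonnegative weights is EXPTIME-hard and decidable [9]. The closest work to ours is by Piribauer and Baier [10]. They reduce the Positivity problem for linear recurrences to several threshold problems, including one for the CVaR of undiscounted integer weights, and they leave decidability open. They also remark that they know no natural undecidable problem for finite MDPs with one weight function and one objective. We treat discounted returns and the choice of an optimal action, and we classify a whole family of objectives.

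Undecidability is known in richer models. These include partially observable MDPs [11], also with a CVaR objective [12], and robust MDPs with non-rectangular uncertainty [13]. Our controller knows the model and observes the state. Two ingredients of our construction are classical. Storing a counter in the exponent of a probability goes back to Freivalds [14], and the two quadratic payments in (3) below have the form of Brier's scoring rule [15].

## 2 Preliminaries

### 2.1 Problem Setup

An MDP has finitely many states and actions, and a designated initial state. Each state–action pair has a finitely supported distribution over pairs consisting of a reward and a next state. All probabilities and rewards are rational. A policy assigns a distribution over actions to every finite history. The discount factor $\gamma\in(0,1)$ is fixed, and the return is $G=\sum_{s\ge0}\gamma^s r_s$, where $r_s$ is the reward at time $s$.

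For a law $P$ on $\mathbb R$, we write $F_P$ for its distribution function. The Wasserstein distance is $W(P,P')=\int|F_P-F_{P'}|$. It is at most $\mathbb E|Z-Z'|$ for any coupling of $Z\sim P$ and $Z'\sim P'$.

**Counter Machines.** A two-counter machine has counters $c_1,c_2\in\mathbb N$ and finitely many control states. These include a start state $q_0$ and two halting states, $\mathsf{acc}$ and $\mathsf{rej}$. Each non-halting state $q$ names a counter $i(q)\in\{1,2\}$. In one step, the machine reads $v=\mathbf 1[c_{i(q)}>0]$, adds $\Delta(q,v)\in\{-1,0,1\}$ to that counter, and moves to $\mathrm{next}(q,v)$. We require $\Delta(q,0)\ne-1$. On input $c$, the counters start at $(c,0)$.

**Lemma 2.1** ([16, Chapter 14], [17, Chapter 7]). *There is a two-counter machine such that no decidable set contains all its accepted inputs and none of its rejected inputs.*

This combines Minsky's simulation of Turing machines with the existence of recursively inseparable enumerable sets. We fix such a machine.

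### 2.2 Objective Functions and Planning Goal

A *distortion* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a random variable $X$ with values in $[x_-,x_+]$, let

$$\rho_g(X)=x_+-\int_{x_-}^{x_+}g(F_X(x))\,dx .$$

The choice $g(u)=\int_0^u\varphi$ gives (1). Given a nondecreasing utility $U:\mathbb R\to\mathbb R$, we maximize the *rank-dependent utility* [18]

$$J(\pi)=\rho_g(U(G)).$$

An action at the initial state is *optimal* if some optimal policy takes it with positive probability. A *planner* for $(g,U,\gamma)$ is an algorithm that outputs an optimal action whenever its input MDP has an optimal policy.

Our negative result uses two conditions.

- **(C1)** On some open subinterval of $(0,1)$, $g$ is concave and not affine.
- **(C2)** On some open interval, $U$ has a positive and Lipschitz continuous derivative.

## 3 Proposed Construction

We begin with the idea. Regard the trajectories that have not yet stopped as a population with three types, in proportions $1:r^{c_1}:r^{c_2}$, where $r=15/16$. If all members have collected the same reward, they occupy one interval of quantile levels, which we call a *window*. All their later rewards have mean zero, so their choices are governed by the curvature of $g$ in this window.

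Different actions shift the reward by very different amounts. Splitting the population therefore creates risk, and the optimal choice is unanimous. The unanimous action has two roles. It reports whether a counter is zero, and it selects a smaller window in which the argument can be repeated.

### 3.1 Windows of the Distortion Function

For a function $f$ on $[a,b]$, define

$$f_{[a,b]}(u)=f(a+(b-a)u)-(1-u)f(a)-uf(b),\qquad u\in[0,1].$$

Applying this operation twice is the same as applying it once to the corresponding subinterval.

We call $\psi:[0,1]\to\mathbb R$ *$K$-regular* if it is concave, satisfies $\psi(0)=\psi(1)=0<\psi(1/2)$, and is Lipschitz with constant $K\psi(1/2)$. Its *dispersion functional* is

$$C_\psi(P)=\int_{\mathbb R}\psi(F_P(z))\,dz .$$

This functional is concave in $P$ and is $K\psi(1/2)$-Lipschitz with respect to $W$.

For an integer $K\ge2$, set

$$n=128K^3,\qquad \eta=\frac1{8Kn},\qquad h_j=16K^2\operatorname{dist}\Big(\frac jn,\Big[\frac1{2K},1-\frac1{2K}\Big]\Big)^2 .$$

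Note that $0\le h_j\le4$ for $0\le j\le n$. For a $K$-regular $\psi$ and $1\le j\le n-1$, let

$$\delta_j=2\psi\big(\tfrac jn\big)-\psi\big(\tfrac{j-1}n\big)-\psi\big(\tfrac{j+1}n\big),\qquad e=\psi\big(\tfrac1n\big)+\psi\big(1-\tfrac1n\big),\qquad p_j=\frac{\delta_j}{e}.$$

The $p_j$ are nonnegative and sum to one. Concavity and the Lipschitz bound give

$$\frac4n\,\psi(1/2)\le e\le\frac{2K}n\,\psi(1/2). \tag{2}$$

An index $j\in\{2,\dots,n-2\}$ is *good* if $p_j-h_j$ is within $\eta$ of its maximum over this range. Lemma A.1 shows that the window around a good index is 32-regular, whatever $K$ is.

### 3.2 The Markov Decision Process

**Constants.** From now on $K=32$, so that $n=2^{22}$ and $\eta=2^{-30}$. Let

$$L=n^3,\quad H=(n+4)L,\quad D=200H,\quad M=64Dn^2,\quad R=2\big((n+1)DM+H\big).$$

Choose a positive integer $N$ such that $\beta:=\gamma^N\le1/(2R)$.

By (C1) and Corollary A.1, there are rationals $0<a_0<b_0<1$ for which $\psi_0=g_{[a_0,b_0]}$ is 32-regular. Let $\Lambda>0$ be a Lipschitz constant of $g$ on $[a_0,b_0]$. By (C2), there are rationals $y_0$ and $\sigma>0$ such that $\omega(y)=U'(y_0+\sigma y)$ is positive on $[-1,1]$ and satisfies

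$$\Big|\frac{\omega(y)}{\omega(y')}-1\Big|\le\frac{\psi_0(1/2)}{2R\Lambda}\,|y-y'|\qquad\text{for all } y,y'\in[-1,1].$$

**States and Actions.** There is an initial state, an absorbing stop state with reward zero, and *working states* $(\iota,q,i)$. Here $\iota\in\{\mathsf A,\mathsf B\}$ records the first action, $q$ is a control state, and $i\in\{0,1,2\}$ is the type.

When $q$ is non-halting, the actions are the integers $k\in[-M,M]$. We give them *labels* $(j,v)\in\{2,\dots,n-2\}\times\{0,1\}$ in cyclic order. Thus any $2n$ consecutive actions carry every label.

For $l\in\{1,\dots,n\}$, define a coarse reward $B_k(l)$ and a fine reward $f_j(l)$ by

$$B_k(l)=Dk-A_k\mathbf 1[l=1]+A_{-k}\mathbf 1[l=n],\qquad A_k=\frac{nD(M+k)^2}{4M}, \tag{3}$$

$$f_j(l)=2l-n-1+\mathbf 1[l=j]-\mathbf 1[l=j+1]+h_j\big(\mathbf 1[l=n]-\mathbf 1[l=1]\big).$$

Both have mean zero when $l$ is uniform. Also, $f_j(j)=f_j(j+1)$. Algorithm 1 specifies the transition and its unscaled reward $X$.

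> **Algorithm 1.** One round from $(\iota,q,i)$ under action $k$ with label $(j,v)$.
>
> 1. Draw $I$ uniformly from $\{1,\dots,n\}$ and set $X=B_k(I)+Lf_j(I)$.
> 2. Independently of $I$, decide whether the trajectory *objects*. If $v=1$, it objects exactly when $i=i(q)$. If $v=0$, type $0$ objects with probability $31/32$ and the other types never object.
> 3. If it objects, add $-L$ to $X$ when $I=1$, and add $L$ when $I=n$.
> 4. If $I\notin\{j,j+1\}$, stop.
> 5. Call the type *marked* if either $\Delta(q,v)=1$ and $i=i(q)$, or $\Delta(q,v)=-1$ and $i\ne i(q)$. If it is marked, then with probability $1/16$ add a fair sign $\pm1$ to $X$ and stop.
> 6. If the trajectory has not stopped, move to $(\iota,\mathrm{next}(q,v),i)$.

When $q$ is halting, there is a single action, and it stops the process. Its reward $X$ is zero for $(\iota,q)=(\mathsf A,\mathsf{acc})$ and for $(\mathsf B,\mathsf{rej})$. In the other two cases, $X$ is a fair sign.

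**Initialization.** The MDP $\mathcal M_c$ for input $c$ has actions $\mathsf A$ and $\mathsf B$ at its initial state. Action $\iota$ has three possible outcomes:

- With probability $a_0$, we set $X_{\rm in}=-1$ and stop.
- With probability $1-b_0$, we set $X_{\rm in}=1$ and stop.
- Otherwise, we set $X_{\rm in}=0$ and move to $(\iota,q_0,i)$, where $i$ is drawn in proportions $1:r^c:1$.

The initial transition pays $y_0+\sigma X_{\rm in}$, and round $t=0,1,\dots$ pays $\sigma X_t$. After each of these transitions we insert $N-1$ idle steps with reward zero. Hence

$$G=y_0+\sigma Y,\qquad Y=X_{\rm in}+\beta Z_0,\qquad Z_t=\sum_{s\ge t}\beta^{s-t}X_s ,$$

where $X_s=0$ after stopping. Each $X_t$ has mean zero given the history and the action, and $|X_t|\le R/2$. Therefore $Z_t$ has conditional mean zero under every policy. Moreover, $|Z_t|\le R$, $|\beta Z_t|\le1/2$ and $|Y|\le1$.

## 4 Theoretical Results

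We now state the results. Their proofs are given in Appendix A.

**Theorem 4.1.** *Fix $\gamma\in(0,1)$, and let $g$ and $U$ satisfy (C1) and (C2). The map $c\mapsto\mathcal M_c$ is computable, and each $\mathcal M_c$ has an optimal policy. Furthermore:*

1. *If the machine accepts $c$, then $\mathsf A$ is the only optimal action.*
2. *If the machine rejects $c$, then $\mathsf B$ is the only optimal action.*
3. *If the machine does not halt on $c$, then both actions are optimal.*

*Consequently, $(g,U,\gamma)$ has no planner, and it is undecidable whether a given first action is optimal. The same holds for every policy class that contains the deterministic, time-dependent Markov policies.*

**Theorem 4.2.** *Fix a rational $\gamma\in(0,1)$. The spectral risk measure (1) has a planner if and only if $\varphi=1$ almost everywhere.*

Theorem 4.2 covers CVaR at every real level in $(0,1)$ and all mixtures of these. It also covers smooth spectra, such as Wang's transform and the mean–Gini criterion $\mathbb EG-\lambda\,\mathbb E|G-G'|$, where $G'$ is an independent copy of $G$ and $0<\lambda\le1/2$. Theorem 4.1 additionally covers inverse-S-shaped probability weighting combined with power, logarithmic or exponential utility.

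The MDPs $\mathcal M_c$ differ only in the transition probabilities out of the initial state. The reduction never evaluates $g$ or $U$. It uses only the four fixed rationals $a_0,b_0,y_0,\sigma$.

Both theorems concern exact optimality. The difference in value between $\mathsf A$ and $\mathsf B$ is exponentially small in the running time of the machine, so approximation algorithms are not excluded.

## 5 Conclusion

We classified the spectral risk measures that admit exact planning in finite discounted MDPs: only the expectation does. Concavity of the distortion on one interval, however slight, is enough to make optimal policies simulate a counter machine. Our argument does not treat convex distortions, quantiles, or mixtures of the mean with the worst case. A classification of coherent risk measures outside the spectral family also remains open.

## A Proofs

### A.1 Proof of Theorem 4.1

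We first show that a good index restores regularity. In the next lemma and its corollary, $K$ is arbitrary, and $n,\eta,h_j$ are defined from $K$ as in Section 3.1.

**Lemma A.1.** *Let $\psi$ be $K$-regular, let $j$ be good, and let $0\le\theta\le1/32$. Then*

$$\hat\psi_\theta=\psi_{[(j-1+2\theta)/n,\ (j+1-2\theta)/n]}$$

*is 32-regular, and $\hat\psi_\theta(1/2)\ge(\eta/n)\,\psi(1/2)$.*

*Proof.* Summation by parts gives $\sum_l\delta_l\min(l,n-l)=2\psi(1/2)$. By (2),

$$\sum_{l=1}^{n-1}p_l\,\frac{\min(l,n-l)}n\ge\frac1K .$$

The indices with $\min(l,n-l)/n<1/(2K)$ contribute at most $1/(2K)$ to this sum. Since $\min(l,n-l)/n\le1/2$, the remaining indices have total $p$-mass at least $1/K$. They lie in $\{2,\dots,n-2\}$ and have $h_l=0$. One of them satisfies $p_l\ge1/(Kn)=8\eta$. As $j$ is good,

$$p_j\ge p_j-h_j\ge7\eta .$$

In particular, $h_j<1$. Since $h_2=h_{n-2}\ge1$, we have $3\le j\le n-3$.

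We may therefore compare $j$ with both of its neighbors. The second differences of $h$ are at most $32K^2/n^2=2\eta$, so

$$p_{j-1}+p_{j+1}\le2p_j+2\eta+(h_{j-1}+h_{j+1}-2h_j)\le2p_j+4\eta\le3p_j .$$

By concavity, every chord slope of $\psi$ within $[\frac{j-1}n,\frac{j+1}n]$ lies between its chord slopes on $[\frac{j-2}n,\frac{j-1}n]$ and on $[\frac{j+1}n,\frac{j+2}n]$. These two slopes differ by

$$n(\delta_{j-1}+\delta_j+\delta_{j+1})\le4n\delta_j .$$

Hence $\hat\psi_\theta$ is $8\delta_j$-Lipschitz. Moreover, $\hat\psi_0(1/2)=\delta_j/2$, and so

$$\hat\psi_\theta(1/2)=\hat\psi_0(1/2)-\frac{\hat\psi_0(\theta)+\hat\psi_0(1-\theta)}2\ge\frac{\delta_j}2-8\theta\delta_j\ge\frac{\delta_j}4 .$$

This proves 32-regularity. Finally, (2) gives $\delta_j/4=p_je/4\ge(7\eta/n)\psi(1/2)$. ∎

**Corollary A.1.** *Under (C1), there are rationals $0<a_0<b_0<1$ such that $g_{[a_0,b_0]}$ is 32-regular.*

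*Proof.* Inside the open interval of (C1), take a closed interval $[a,b]$ with rational endpoints on which $g$ is not affine. A concave function is Lipschitz on compact subsets of the interior of its domain. Thus $g_{[a,b]}$ is $K$-regular for some integer $K\ge2$. Apply Lemma A.1 with a maximizing index and $\theta=0$. ∎

Next, we return to $K=32$ and analyze one round. A *$\psi$-cost* is a functional $\mathcal C=C_\psi+\mathcal E$ on mean-zero laws on $[-R,R]$ such that

$$|\mathcal E(P)-\mathcal E(P')|\le\frac{\psi(1/2)}{2R}\,W(P,P'). \tag{4}$$

The term $\mathcal E$ will account for the utility $U$.

The next two lemmas share the following setting. We are given a distribution over finitely many histories that end at the start of round $t$, with the same $\iota$ and the same non-halting control state $q$. The types have probabilities $(\mu_0,\mu_1,\mu_2)\propto(1,r^{c_1},r^{c_2})$. The function $\psi$ is 32-regular, $\mathcal C$ is a $\psi$-cost, and $\pi$ is a continuation policy that minimizes $\mathcal C$ of the law of $Z_t$. Dividing $\psi$ and $\mathcal C$ by a constant, we assume $\psi(1/2)=1$.

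**Lemma A.2.** *There is an action that $\pi$ takes in round $t$ with probability one.*

*Proof.* Let $w_k$ be the probability of action $k$. When $w_k>0$, let $P_k$ be the law of $Z_t$ given that action. The law under $\pi$ is $P=\sum_kw_kP_k$. Set

$$u_k=\sum_{k'\le k}w_{k'},\qquad s=\sum_{k=-M}^{M-1}u_k(1-u_k).$$

It suffices to show that $s=0$. Note that

$$\sum_kw_k(1-w_k)=2\sum_{k<k'}w_kw_{k'}\le2s. \tag{5}$$

After any history, if action $k$ is taken, then $I$ is uniform and

$$|Z_t-B_k(I)|\le H . \tag{6}$$

We first bound the cost of splitting the population. Fix $k$ with $0<u_k<1$, and let $z\in(Dk+H,\,D(k+1)-H)$. By (3) and (6),

$$F_{P_{k'}}(z)\ge1-\tfrac1n\quad(k'\le k),\qquad F_{P_{k'}}(z)\le\tfrac1n\quad(k'>k).$$

Let $F_+$ and $F_-$ be the $w$-weighted averages of these two groups of values, and define

$$\chi(u)=\psi\big(uF_++(1-u)F_-\big)-u\psi(F_+)-(1-u)\psi(F_-).$$

The function $\chi$ is concave and vanishes at $0$ and $1$. The Lipschitz bound gives $\chi(1/2)\ge1-64/n\ge1/2$. Therefore $\chi(u)\ge\min(u,1-u)\ge u(1-u)$. Applying Jensen's inequality within each group, we obtain

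$$\psi(F_P(z))-\sum_{k'}w_{k'}\psi(F_{P_{k'}}(z))\ge\chi(u_k)\ge u_k(1-u_k).$$

The left-hand side is nonnegative for every real $z$. Integration yields

$$C_\psi(P)\ge\sum_kw_kC_\psi(P_k)+(D-2H)s. \tag{7}$$

For $w_k>0$, consider the continuation that always takes $k$ in round $t$ and then follows $\pi$. Its law has the form

$$\bar P_k=w_kP_k+(1-w_k)P_k',$$

where $P'_k$ comes from the probability mass on which $\pi$ would have chosen another action. By (6), $W(P_k,P_k')\le2H$. Thus

$$C_\psi(\bar P_k)\le C_\psi(P_k)+64H(1-w_k).$$

The laws $\bar P_k$ and $P$ share the component $w_kP_k$, so $W(\bar P_k,P)\le2R(1-w_k)$. By (4), $\mathcal E(\bar P_k)\le\mathcal E(P)+1-w_k$. Combining these bounds with (5) and (7) gives

$$\sum_kw_k\,\mathcal C(\bar P_k)\le\mathcal C(P)-(D-130H-2)s .$$

The left-hand side is at least $\mathcal C(P)$ by optimality. Since $D=200H$, we conclude that $s=0$. ∎

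**Lemma A.3.** *Let $(j,v)$ be the label of the action in Lemma A.2. Then $j$ is good for $\psi$, and $v=\mathbf 1[c_{i(q)}>0]$.*

*Proof.* Consider any continuation that always takes one action $k$, with label $(j,v)$, in round $t$. The probability of an objection is $d_v$, where

$$d_0=\tfrac{31}{32}\mu_0,\qquad d_1=r^{c_{i(q)}}\mu_0 .$$

Let $X^\circ$ be the reward after step 3 of Algorithm 1. The positions $B_k(l)+Lf_j(l)$ are nondecreasing in $l$. The distribution function of $X^\circ$ takes the following values:

- $d_v/n$ on an interval of length $L$ below the first position;
- $l/n$ between the $l$th and $(l+1)$th positions;
- $1-d_v/n$ on an interval of length $L$ above the last position.

Elsewhere it equals $0$ or $1$. Write

$$S(u)=\psi(u)+\psi(1-u),\qquad Q(k)=A_k\psi(1/n)+A_{-k}\psi(1-1/n).$$

Summing over the intervals above, the dispersion of $X^\circ$ equals

$$2L\sum_{l=1}^{n-1}\psi(l/n)+Q(k)+L\big[S(d_v/n)-e(p_j-h_j)\big]. \tag{8}$$

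The variables $Z_t$ and $X^\circ$ differ by at most one, and only when $I\in\{j,j+1\}$. Their dispersions therefore differ by at most $64/n\le1/2$. By (4), $\mathcal E$ is always within $1/2$ of its value at the point mass at zero. Hence, up to a common additive constant, the cost of the continuation is within $1$ of (8).

The quadratic $Q$ attains its minimum over $\mathbb R$ in $[-M,M]$. By (2), its leading coefficient is $nDe/(4M)\le16D/M$. Every label is carried by an action within distance $2n$ of the minimizer. For that action,

$$Q(k)\le\min Q+64Dn^2/M=\min Q+1 .$$

It follows that the optimal label minimizes the bracket in (8) to within $3/L$.

The bracket is the sum of a term in $j$ and a term in $v$. By (2), $3/(Le)\le3n/(4L)<\eta$, so $j$ is good.

It remains to identify $v$. Since $\mu_0\ge1/3$ and $r=30/32$, the value $d_v$ for the incorrect $v$ exceeds that for the correct one by at least $1/96$. The function $S$ is concave, with $S(1/n)\le1$ and $S(1/2)=2$. Its chord slopes on $[0,1/n]$ are therefore at least $2$. The incorrect $v$ raises the bracket by at least $1/(48n)>3/L$, so it is not chosen. ∎

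We now connect successive rounds. Fix an input $c$ and a first action $\iota$. Let $(q_t,c_{1,t},c_{2,t})$ be the configuration of the machine after $t$ steps. Let $E_t$ be the event that round $t$ starts in a working state. We say that a policy is *faithful at $t$* if there are numbers $x_t$ and $a_0\le a_t<b_t\le b_0$ with the following properties.

- **(F1)** On $E_t$, the control state is $q_t$ and $Y=x_t+\beta^{t+1}Z_t$. Given $E_t$, the types have proportions $1:r^{c_{1,t}}:r^{c_{2,t}}$.
- **(F2)** We have $\Pr(E_t)=b_t-a_t$, together with
$$\Pr(E_t^c,\ Y\le x_t-\beta^t)=a_t,\qquad \Pr(E_t^c,\ Y\ge x_t+\beta^t)=1-b_t .$$
- **(F3)** The function $\psi_t=g_{[a_t,b_t]}$ is 32-regular, and $\psi_t(1/2)\ge\beta^t\psi_0(1/2)$.

Every policy is faithful at $0$, with $x_0=0$.

**Lemma A.4.** *Suppose that a policy is faithful at $t$, and keep the law of $Y$ on $E_t^c$ fixed. As a function of the law $P$ of $Z_t$ given $E_t$, the objective has the form $\mathrm{const}-\lambda\,\mathcal C(P)$, where $\lambda>0$ and $\mathcal C$ is a $\psi_t$-cost.*

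*Proof.* A change of variables gives

$$J=U(y_0+\sigma)-\sigma\int_{-1}^1g(F_Y(y))\,\omega(y)\,dy . \tag{9}$$

The value $F_Y(y)$ depends on $P$ only when $|y-x_t|\le\beta^{t+1}R$. This radius is at most $\beta^t/2$, and the interval lies in $[-1,1]$ because $|x_t|\le1/2$. By (F1) and (F2),

$$F_Y(x_t+\beta^{t+1}z)=a_t+(b_t-a_t)F_P(z),\qquad |z|\le R .$$

Since $P$ has mean zero, $\int_{-R}^RF_P=R$. Consequently,

$$\int_{-R}^Rg\big(a_t+(b_t-a_t)F_P(z)\big)\,dz=\mathrm{const}+C_{\psi_t}(P).$$

The claimed form follows with $\lambda=\sigma\beta^{t+1}\omega(x_t)$ and

$$\mathcal E(P)=\int_{-R}^Rg\big(a_t+(b_t-a_t)F_P(z)\big)\Big(\frac{\omega(x_t+\beta^{t+1}z)}{\omega(x_t)}-1\Big)dz .$$

By the choice of $\sigma$ and by (F3), the Lipschitz constant of $\mathcal E$ with respect to $W$ is at most

$$\Lambda\cdot\frac{\psi_0(1/2)}{2R\Lambda}\cdot\beta^{t+1}R\le\frac{\psi_t(1/2)}{2R}.$$

This is (4). ∎

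**Lemma A.5.** *Among the policies with first action $\iota$, some policy maximizes $J$. Every such maximizer is faithful at each $t$ up to and including the halting time of the machine, or at all $t$ if the machine does not halt. In these rounds, it almost surely follows a fixed sequence of actions.*

*Proof.* The policies form a countable product of simplices, which is compact. The law of any finite initial segment of rewards depends continuously on the policy, and the discounted tail is uniformly small. Hence the law of $Y$ depends continuously on the policy in the distance $W$. On $(-1,1)$, the function $F_Y$ takes values in $[a_0,b_0]$, where $g$ is Lipschitz. Thus (9) is continuous, and a maximizer exists.

Suppose that a maximizer is faithful at $t$ and that $q_t$ is non-halting. By Lemma A.4, its continuation minimizes a $\psi_t$-cost. By Lemmas A.2 and A.3, it takes a single action $k$ on $E_t$, with a good index $j$ and the correct bit $v$. We verify the three properties at $t+1$.

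All surviving trajectories receive the same reward $x^*=B_k(j)+Lf_j(j)$ and move to $q_{t+1}$. Set $x_{t+1}=x_t+\beta^{t+1}x^*$. A marked type survives with probability $2r/n$, and an unmarked type with probability $2/n$. After normalization, this multiplies the ratio of type $i(q_t)$ to type $0$ by $r^{\Delta(q_t,v)}$ and leaves the other ratio unchanged. This proves (F1).

Let $2\theta\le1/16$ be the probability of stopping in step 5, given $E_t$ and $I\in\{j,j+1\}$. Given $E_t$, the round has three outcomes:

- it stops with $X_t\le x^*-1$, with probability $(j-1+2\theta)/n$;
- it continues, with probability $(2-4\theta)/n$;
- it stops with $X_t\ge x^*+1$, with the remaining probability.

Trajectories that stopped earlier lie on the same side of $x_{t+1}$ as of $x_t$, at distance at least $\beta^t-\beta^{t+1}R\ge\beta^{t+1}$. Thus (F2) holds with

$$a_{t+1}=a_t+(b_t-a_t)\frac{j-1+2\theta}n,\qquad b_{t+1}=a_t+(b_t-a_t)\frac{j+1-2\theta}n .$$

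Lemma A.1 now gives (F3), since $\eta/n=2^{-52}\ge\beta$. The result follows by induction. ∎

We can now complete the proof of Theorem 4.1. The numbers $a_0,b_0,y_0,\sigma,N$ do not depend on $c$, so the map $c\mapsto\mathcal M_c$ is computable.

Let $V_\iota$ be the maximum in Lemma A.5. Since $g$ is concave on $[a_0,b_0]$ and $\omega>0$, the objective (9) is convex on the attainable laws of $Y$. A policy that starts with $\mathsf A$ with probability $p$ therefore has value at most $pV_{\mathsf A}+(1-p)V_{\mathsf B}$. Hence an optimal policy exists, and $\iota$ is an optimal action exactly when $V_\iota=\max(V_{\mathsf A},V_{\mathsf B})$.

Suppose that the machine accepts $c$ after $T$ steps. Take the action sequence of a maximizer for $\mathsf B$, and use the same sequence after $\mathsf A$. Both policies are faithful at $T$ with the same data, and they have the same law of $Y$ on $E_T^c$. On $E_T$, the variable $Z_T$ is zero after $\mathsf A$ and is a fair sign after $\mathsf B$. By (4), the cost in Lemma A.4 is larger for the fair sign by at least

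$$2\psi_T(1/2)-\frac{\psi_T(1/2)}{2R}>0 .$$

Thus $V_{\mathsf A}>V_{\mathsf B}$. If the machine rejects $c$, the symmetric argument gives $V_{\mathsf B}>V_{\mathsf A}$.

If the machine does not halt, a maximizer almost surely never visits a halting control state. Its action sequence then has the same value after either first action, so $V_{\mathsf A}=V_{\mathsf B}$.

If a planner existed, the set of inputs $c$ for which it returns $\mathsf A$ on $\mathcal M_c$ would be decidable. This set would contain every accepted input and no rejected input, contradicting Lemma 2.1. A procedure deciding whether $\mathsf A$ is optimal gives the same contradiction. Finally, Lemma A.5 shows that $V_{\mathsf A}$ and $V_{\mathsf B}$ are attained by deterministic, time-dependent Markov policies. The conclusions therefore hold for every class containing these policies. ∎

### A.2 Proof of Theorem 4.2

If $\varphi=1$ almost everywhere, then (1) is the expected return. For rational $\gamma$, linear programming finds a policy that is optimal among all history-dependent randomized policies [1, Chapter 6].

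Otherwise, $g(u)=\int_0^u\varphi$ is concave and not affine on $(0,1)$, so (C1) holds. The identity utility satisfies (C2). By Theorem 4.1, no planner exists. ∎
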